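# On the Turning Limits of a Long Abreast Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which routes the leader of a long line of unicycles can take while its followers stay alongside. Each follower keeps its predecessor exactly abeam and may move forward or backward at up to $a>1$ times the leader's speed. The distance between consecutive agents must stay in a window around its nominal value, with upper end $b>1$ times that value. No other distances are constrained. We give an explicit inequality on the route, scaled with the length of the line. It is necessary as the number of followers $N$ grows, and its strict form is sufficient, with centrally planned controls, for all large $N$. It follows that a turn away from the line through an angle $\Theta\le\pi/2$ can be made in time $o(N)$ if and only if $\sin^2\Theta\le(a^2-1)(b^2-1)$. Finally, we confine speeds to a band around the leader's speed. For small tolerances this halves the critical angle to leading order, and a local speed feedback law attains the halved value.

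## I. Introduction

A turn started by a few birds can cross a flock with little attenuation [2], and several models have been proposed to explain how (see [3] and its references). In a line of agents moving side by side, a turn must also overcome a kinematic obstacle. Agents on the outside have farther to go, and their speed is limited.

Li, Liu and Halder [1] recently studied such a line. They combine constant bearing steering [4] with a speed feedback that holds each follower abreast of its predecessor. In their five-agent simulation, the outer agents reach a speed cap during a turn and the line bends like a whip. This raises a question that does not depend on the choice of speed law: *if the line may bend and stretch a little, how sharply can its leader turn?*

The closest earlier work we know is that of Consolini, Morbidi, Prattichizzo and Tosques [5], [6]. For hierarchical formations in which each follower sees its predecessor at a fixed point of its own frame, [6] derives recursive bounds on the leader's speed and curvature. For a rigid abreast line, the allowed curvature is of order $1/N$, so every turn takes a time of order $N$. Recent results that are uniform in $N$, such as [7], [8], concern feedback for vehicles in single file. We know of no description of the routes open to a long formation with a spacing tolerance.

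Our contributions are the following.

(1) When followers may reverse and only consecutive spacings are constrained, we identify the large-$N$ motions of the line as 1-Lipschitz maps for an explicit metric (Props. 3.1 and 3.3). This decides which routes can be followed, apart from a case of equality.

(2) In the same setting, we find the exact critical turning angle, and the exact tolerances that make every route possible (Prop. 4.1).

(3) For turns away from the line, we give a local feedback law that never reverses and respects both tolerances for every $N$, up to an explicit angle (Prop. 5.1). Among motions with speeds close to the leader's, this angle is asymptotically optimal for small tolerances (Prop. 5.2).

The construction behind (1) uses the convex integration method of Nash, Kuiper and Gromov [9]–[11]. Approximation of 1-Lipschitz planar maps by *folded* isometries is classical [11], [12]. A fold generally makes the headings jump, which the agents cannot do. The new step is to obtain smooth maps with orthogonal partial derivatives, one of which has its length confined to an arbitrarily narrow window.

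Sec. II sets up the problem and Sec. III proves the characterization. Sec. IV draws its consequences, Sec. V treats forward motion, and Sec. VI concludes. The convex integration is in the Appendix.

## II. Problem Formulation

### A. Agent Model

Identify the plane with $\mathbb C$, and write $z\cdot w=\operatorname{Re}(z\bar w)$. Agents $n=0,\dots,N$ obey

$$\dot{\mathbf r}_n=v_ne^{i\theta_n},\qquad \dot\theta_n=u_n,$$

with piecewise continuous controls. Agent $0$ is the leader. Units are chosen so that $v_0\equiv1$ and the nominal spacing is $1$. The line starts abreast, to the right of the leader:

$$\mathbf r_n(0)=-in,\qquad\theta_n(0)=0.$$

### B. Shape Dynamics

Each follower uses the constant bearing law [1, Eq. (4)]. From these initial conditions, that law keeps the predecessor exactly abeam:

$$\mathbf r_{n-1}-\mathbf r_n=i\rho_ne^{i\theta_n},\qquad\rho_n>0.\tag{1}$$

With $\phi_n=\theta_{n-1}-\theta_n$, differentiating (1) gives

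$$\dot\rho_n=v_{n-1}\sin\phi_n,\qquad \rho_nu_n=v_n-v_{n-1}\cos\phi_n.\tag{2}$$

This is the reduced system of [1], and the speeds are the followers' only free inputs. Equivalently, each $\dot{\mathbf r}_n$ is orthogonal to $\mathbf r_{n-1}-\mathbf r_n$, and is otherwise arbitrary.

### C. Control Problem

Fix $a>1$ and $0<\underline b<1<b$. A motion on $[0,\infty)$ is *admissible* if

$$|v_n|\le a,\qquad \underline b\le\rho_n\le b\qquad(n=1,\dots,N).$$

Its *rescaling* is the map $Z^N:[0,\infty)\times[0,1]\to\mathbb C$ defined by $Z^N(t,n/N)=\mathbf r_n(Nt)/N$ and linear interpolation in the second variable.

A *route* is a smooth unit-speed curve $\gamma:[0,\infty)\to\mathbb C$ that is eventually straight and has $\gamma(0)=0$, $\gamma'(0)=1$, $\gamma''(0)=0$. The line *can follow* $\gamma$ if some admissible motion has $\mathbf r_0(t)=N\gamma(t/N)$.

Give the $(t,x)$-plane the metric $g=\operatorname{diag}(a^2,b^2)$. A map $Z$ is *short* if it is 1-Lipschitz for this metric:

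$$|Z(t,x)-Z(t',x')|^2\le a^2(t-t')^2+b^2(x-x')^2.$$

We use Kirszbraun's theorem [13]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

## III. Control Design

### A. A Necessary Condition

**Proposition 3.1.** *Every sequence of admissible motions with $N\to\infty$ has a subsequence whose rescalings converge locally uniformly. The limit $Z$ is short and has $Z(0,x)=-ix$. Hence, if a route $\gamma$ can be followed for infinitely many $N$, then*

$$|\gamma(t)+ix|^2\le a^2t^2+b^2x^2\qquad\text{for all }t>0,\ 0\le x\le1.\tag{3}$$

*Proof.* The maps $Z^N$ are uniformly Lipschitz, so a subsequence converges. For $x\in(\frac{n-1}N,\frac nN]$, put $\bar Z^N(t,x)=\mathbf r_n(Nt)/N$. Then $|\bar Z^N-Z^N|\le b/N$, and (1) gives

$$F^N:=(\bar Z^N_t,\;Z^N_x)=(v_ne^{i\theta_n},\;-i\rho_ne^{i\theta_n}).\tag{4}$$

Viewed as real $2\times2$ matrices, the $F^N$ are bounded and converge weak-$*$ to $DZ$. So $DZ$ lies, almost everywhere, in the closed convex hull of the matrices (4). These belong to the closed convex set $\{F:F^{\mathsf T}F\le g\}$, so $Z$ is short. Comparing the points $(t,0)$ and $(0,x)$ gives (3). ∎

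### B. The Converse

Inequality (3) ignores the lower bound $\underline b$, and it ignores the fact that a velocity exists only normal to a link, apart from the sum of squares on its right side. We show that there is nevertheless no further obstruction.

Given a route, let

$$W(t,x)=\gamma(t)-ix\gamma'(t).$$

This is the motion of a rigid line, and $W_t\cdot W_x=0$. Choose $T$ inside the final straight part of $\gamma$. For a rectangle $[0,T]\times[0,L]$, let $\Gamma$ be the union of the three sides $t=0$, $t=T$ and $x=0$. On $\Gamma$ the matrix $DW$ is orthogonal.

**Proposition 3.2.** *Let $L>1$. Let $Z^0$ be smooth on $[0,T]\times[0,L]$ and equal to $W$ near $\Gamma$, with $(DZ^0)^{\mathsf T}DZ^0<g$ everywhere. Then there are smooth maps $Z$, each defined on some rectangle $[0,T]\times[0,L']$ with $L'>1$ and arbitrarily close to $Z^0$ in the uniform norm, such that*

$$Z_t\cdot Z_x=0,\qquad|Z_t|<a,\qquad\underline b<|Z_x|<b.\tag{5}$$

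*Moreover, $Z=W$ near $t=0$ and near $x=0$. Near $t=T$, $Z(t,x)=W(t,\xi(x))$ for some $\xi$ with $\xi'>0$.*

The proof is in the Appendix. We can now state the main result.

**Proposition 3.3.** *Suppose that a route $\gamma$ satisfies (3) with strict inequality. Then the line can follow $\gamma$ for all large $N$.*

*More precisely, let $Z^*$ be any short map on $[0,\infty)\times[0,1]$ with $Z^*(t,0)=\gamma(t)$ and $Z^*(0,x)=-ix$, and let $T_1,\varepsilon>0$. There is a constant $C$ such that, for all large $N$, some admissible motion follows $\gamma$ and satisfies:*

- *$|Z^N-Z^*|<\varepsilon$ on $[0,T_1]\times[0,1]$;*
- *$|u_n|+|\dot v_n|\le C/N$ for all agents at all times;*
- *from time $CN$ on, all agents are abreast, with the leader's heading and speed.*

*Proof.* By (3) and Kirszbraun's theorem, a map $Z^*$ exists. So it suffices to prove the second statement. Lipschitz constants below refer to $g$.

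*Step 1: a smooth, strictly short map.* For large $T$, the Lipschitz constant of $W|_\Gamma$ on $[0,T]\times[0,1]$ is less than $1$. To see this, consider the difference quotient of a pair of points.

- If the points lie on one side, or both lie over the final straight part of $\gamma$, the quotient is at most $\max(1/a,1/b)$.
- For $(t,0)$ and $(0,x)$, the quotient is below $1$ by hypothesis. Its upper limit at the corner is at most $\max(1/a,1/b)$.
- In the remaining pairs, one point has time $T$ and the other has bounded time $t$. Their images are at most $T-t+O(1)$ apart, while the points are at least $a(T-t)$ apart.

The last estimate also shows that $W|_\Gamma$ and $Z^*|_{[0,T_1]\times[0,1]}$ together form a short map. Extend this map, and separately $W|_\Gamma$, by Kirszbraun's theorem. A convex combination of the two extensions gives a map $Y$ with Lipschitz constant below $1$. It equals $W$ on $\Gamma$, and it is as close as we wish to $Z^*$ for $t\le T_1$.

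Let $d$ be the distance to $\Gamma$, so that $|Y-W|\le Cd$. For small $\eta$, take a logarithmic cutoff $\chi$ that equals $1$ near $\Gamma$, vanishes for $d\ge\eta$, and has $|\nabla\chi|\le\eta/d$. The map $Y_1=Y+\chi(W-Y)$ has derivative

$$(1-\chi)DY+\chi DW+O(\eta),$$

so its Lipschitz constant is still below $1$.

Extend $Y_1-W$ by zero across $\Gamma$, mollify it with a narrow kernel that samples only smaller values of $x$, and add $W$ back. This gives a map $Z^0$ as in Prop. 3.2, with $L$ slightly larger than $1$. Let $Z$ be a map provided by that proposition.

*Step 2: placing the agents.* We look for an exact motion of the form

$$\mathbf r_n(Nt)=N\,Z(t,x_n(t)),\qquad x_0\equiv0,\qquad x_n(0)=nh,\qquad h=1/N.$$

Put $h_n=x_n-x_{n-1}$ and $E(t,x,y)=\int_0^1Z_x(t,x-\lambda y)\,d\lambda$. Then

$$\mathbf r_n-\mathbf r_{n-1}=Nh_nE(t,x_n,h_n),$$

and the constraint (1) becomes $(Z_t+\dot x_nZ_x)\cdot E=0$.

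By (5), $Z_t\cdot E$ vanishes at $y=0$, and $Z_x\cdot E>0$ for small $y$. The constraint is therefore an ordinary differential equation

$$\dot x_n=h_nG_n,\qquad G_n=G(t,x_n,h_n),$$

where $G$ is smooth and independent of $N$. Since $W_x$ does not depend on $x$, the function $G$ vanishes for small $x$. Hence $h_1\equiv h$ for large $N$. For $n\ge2$,

$$\dot h_n=(h_n-h_{n-1})G_n+h_{n-1}(G_n-G_{n-1}).$$

Let $H=\max_n|h_n-h|$. As long as $H\le\frac12h\min(1,L'-1)$, the points $x_n$ stay in the domain and $|\dot h_n|\le C(H+h^2)$. Gronwall's inequality gives $H\le C'h^2$. For large $N$, the solution therefore exists on $[0,T]$, and

$$x_n=nh+O(h),\qquad\rho_n=|Z_x|+O(h),\qquad|v_n|=|Z_t|+O(h).$$

The motion is admissible by (5), and $Z^N\to Z$ uniformly. The headings and speeds have bounded derivatives in the rescaled time, so $|u_n|+|\dot v_n|=O(1/N)$.

Near $t=T$, all agents lie on the leader's normal line and move with velocity $\gamma'(T)$. They keep this velocity afterwards. ∎

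**Remark 1. Scope of the construction.** These controls are planned centrally from the whole route. They make followers reverse, and the line may cross itself. We give no estimate of how large $N$ must be. The final spacings lie in the window but need not equal $1$.

## IV. Results

For $0<\Theta\le\pi/2$, let $T_N(\Theta)$ be the infimum of the times $T$ such that some admissible motion has $\theta_0(t)=\Theta$ for all $t\ge T$. This is the time needed for a turn away from the line. Put

$$\Lambda=\sqrt{(a^2-1)(b^2-1)}.$$

**Proposition 4.1.**

*(i) If $\sin\Theta\le\Lambda$, then $T_N(\Theta)=o(N)$. If $\sin\Theta>\Lambda$, there is $c>0$ such that $cN\le T_N(\Theta)\le N\Theta/(a-1)$ for all large $N$.*

*(ii) Every route can be followed for all sufficiently large $N$ (depending on the route) if and only if $a^{-2}+b^{-2}\le1$.*

*Proof.* We have

$$|\gamma(t)+ix|^2\le t^2+x^2+2x\operatorname{Im}\gamma(t),\qquad (a^2-1)t^2+(b^2-1)x^2\ge2\Lambda tx.\tag{6}$$

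So (3) is strict whenever $\operatorname{Im}\gamma(t)<\Lambda t$ for all $t>0$.

(i) A route starts with heading $0$. If its heading stays in $[0,\Theta]$, then $\operatorname{Im}\gamma(t)<t\sin\Theta$. For $\sin\Theta\le\Lambda$, Prop. 3.3 thus applies to routes that complete the turn in an arbitrarily short rescaled time. This gives $T_N=o(N)$.

Conversely, suppose $T_N/N\to0$ along a subsequence. Prop. 3.1 gives a short map with $Z(t,0)=te^{i\Theta}$. Hence

$$2tx\sin\Theta\le(a^2-1)t^2+(b^2-1)x^2.$$

Taking $x=1$ and $t^2=(b^2-1)/(a^2-1)$ yields $\sin\Theta\le\Lambda$. The upper bound on $T_N$ comes from the rigid turn $u_n=(a-1)/N$, $v_n=1+nu_n$.

(ii) The stated condition is $\Lambda\ge1$. Every route has $\operatorname{Im}\gamma(t)<t$, so it is sufficient. If $\Lambda<1$, a sufficiently quick right-angle turn violates (3). ∎

The table evaluates these formulas at $a=2$, the speed ratio simulated in [1]. Its last column comes from Prop. 5.1 below.

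| Maximum spacing $b$ | Critical angle $\arcsin\Lambda$ | Angle guaranteed by feedback (7) |
|---|---|---|
| 1.01 | 14.2° | 4.8° |
| 1.05 | 33.7° | 10.5° |
| 1.10 | 52.5° | 14.7° |
| $2/\sqrt3\approx1.155$ | 90°; every route is possible | 18.1° |

**Remark 2. Any tolerance beats a rigid line.** A rigid line can turn outward along $\gamma$ only if $|\gamma''|\le a-1$. Suppose instead that $|\gamma''|\le a^2-1$. Then $\operatorname{Im}\gamma(t)\le(a^2-1)t^2/2$, and (6) shows that (3) is strict for every $b>1$. So an arbitrarily small spacing tolerance lets a long enough line turn on a radius smaller by the factor $a+1$.

## V. Extension to Forward Motion

We now ask how much of the critical angle survives when the followers keep close to the leader's speed. Consider the speed law

$$v_n=v_{n-1}e^{k\phi_n},\qquad k>0.\tag{7}$$

It uses only the predecessor's speed and relative heading. Like the leader-independent law of [1], it does not need the predecessor's steering.

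**Proposition 5.1.** *Let $u_0\ge0$ be continuous, with $\int_0^\infty u_0\,dt=\Theta\le\pi/2$. Under (7), for every $N$, every follower and all $t\ge0$,*

$$1\le v_n\le e^{k\Theta},\qquad1\le\rho_n\le e^{\Theta/k}.$$

*Moreover, $\theta_n\to\Theta$ and $v_n\to1$. With $k=\sqrt{\ln a/\ln b}$, the motion is therefore admissible whenever $\Theta\le\sqrt{\ln a\,\ln b}$, however fast the leader turns.*

*Proof.* Assume inductively that $u_{n-1}\ge0$, $0\le\theta_{n-1}\le\Theta$ and $v_{n-1}\ge1$. By (2),

$$u_n=\frac{v_{n-1}}{\rho_n}\,\bigl(e^{k\phi_n}-\cos\phi_n\bigr).$$

This is a continuous multiple of $\phi_n$. Since $\dot\phi_n=u_{n-1}-u_n$ and $\phi_n(0)=0$, we get $\phi_n\ge0$. Hence $u_n\ge0$ and $0\le\theta_n\le\theta_{n-1}$. Iterating (7) gives $v_n=e^{k(\theta_0-\theta_n)}$, which proves the speed bounds.

For $0\le\phi\le\pi/2$ we have $e^{k\phi}-\cos\phi\ge k\phi\ge k\sin\phi$. So (2) gives

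$$0\le\dot\rho_n/\rho_n\le u_n/k,$$

and thus $1\le\rho_n\le e^{\theta_n/k}$. These bounds also give existence for all time.

The headings are monotone and bounded, so $\phi_n$ converges. Its limit is $0$, because $u_n$ is integrable and $u_n\ge ke^{-\Theta/k}\phi_n$. ∎

**Remark 3. Relation to shock dynamics.** In the continuum limit, (7) describes a front moving normal to itself with $v\propto\rho^{-k^2}$. This is a simple wave in Whitham's geometrical shock dynamics [14], which suggested the law.

**Proposition 5.2.** *Let $\delta,\epsilon>0$ with $\delta+\epsilon\le1$, and let $0<\Theta\le\pi/2$. Suppose that, along a sequence $N\to\infty$, there are motions with*

$$|v_n-1|\le\delta,\qquad|\rho_n-1|\le\epsilon,$$

*in which $\theta_0\equiv\Theta$ after a time $o(N)$. Then*

$$\sin\Theta\le\bigl(1+10(\delta+\epsilon)^{1/3}\bigr)\sqrt{\delta\epsilon}.$$

*Proof.* Take a limit $Z=t-ix+X+iY$ as in Prop. 3.1, with $a=1+\delta$ and $b=1+\epsilon$. Then $X=Y=0$ at $t=0$, and

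$$X(t,0)=t(\cos\Theta-1),\qquad Y(t,0)=t\sin\Theta.$$

For $A,B>0$ and $C\in\mathbb R$, the allowed speeds and spacings satisfy

$$(Av+B\rho)\cos\theta+C(v-\rho)\sin\theta\le\sqrt{(Aa+Bb)^2+C^2(\delta+\epsilon)^2}.$$

This is a linear inequality on the matrices (4), so it passes to their closed convex hull. Almost everywhere, and for all such $A,B,C$,

$$AX_t-BY_x+C(Y_t-X_x)\le A\delta+B\epsilon+\frac{C^2(\delta+\epsilon)^2}{2(A+B)}.\tag{8}$$

Put $\eta=(\delta+\epsilon)^{1/3}$, $p=1+\eta$ and $\tau=\sqrt{\epsilon/\delta}$. On $[0,\tau]\times[0,1]$, choose

$$f_1(t)=(1-t/\tau)^p,\quad f_2(x)=(1-x)^p,\qquad A=f_1f_2'',\quad B=f_1''f_2,\quad C=f_1'f_2'.$$

Integrate the left side of (8) by parts. The interior terms cancel, and the side $x=0$ contributes

$$\sin\Theta-\frac{p\tau}{p+1}(1-\cos\Theta).$$

For the right side, direct integration gives

$$\iint(A\delta+B\epsilon)=\frac{2p}{p+1}\sqrt{\delta\epsilon},$$

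$$\iint\frac{C^2}{A+B}\le\min\Bigl(\iint\frac{C^2}A,\iint\frac{C^2}B\Bigr)=\frac{p^3\min(\tau^{-1},\tau)}{(p+1)\eta^2}.$$

Now $\min(\tau^{-1},\tau)\le2\sqrt{\delta\epsilon}/(\delta+\epsilon)$. The proof of Prop. 4.1 also gives $1-\cos\Theta\le\sin^2\Theta\le\Lambda^2\le9\delta\epsilon$. Therefore

$$\sin\Theta\le\frac p{p+1}\,(2+9\epsilon+p^2\eta)\sqrt{\delta\epsilon}\le(1+10\eta)\sqrt{\delta\epsilon}.\qquad∎$$

**Remark 4. The value of reversing.** Let $\delta,\epsilon\to0$. By Props. 5.1 and 5.2, the critical angle for speeds in $[1-\delta,1+\delta]$ is $(1+o(1))\sqrt{\delta\epsilon}$, and the local law (7) attains this value. By Prop. 4.1, the critical angle for speeds in $[-1-\delta,1+\delta]$ is $(2+o(1))\sqrt{\delta\epsilon}$. The top speed and the spacing window are the same in the two cases.

## VI. Conclusion

When followers may reverse and only consecutive spacings are constrained, the routes open to a long abreast line are governed by the single inequality (3). It yields an exact critical angle, above which a turn takes a time proportional to the length of the line. For small tolerances, a local law without reversing achieves half of that angle to leading order, and no control with speeds near the leader's does better.

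Three questions remain open here: general routes with equality in (3), the exact critical angle for forward motion at finite tolerances, and the effect of a minimum distance between all pairs of agents.

## Appendix: Proof of Proposition 3.2

Let $Q=[0,T]\times[0,L]$. The columns of a real $2\times2$ matrix $F$ are written $F_t,F_x\in\mathbb C$. Until Part D, every map is smooth on $Q$ and equals $W$ near $\Gamma$. A map *can be corrugated into* a set $\mathcal U$ if it is a uniform limit of such maps whose derivatives lie everywhere in $\mathcal U$.

Part B makes the map nearly satisfy (5), except where it moves slowly. Part C treats the slow regions. Part D makes the orthogonality exact.

### A. Preliminaries

The following is the standard one-dimensional step of convex integration [11].

**Lemma A.1.** *Let $\mathcal U$ be an open set of matrices and let $e\ne0$ be a vector. Let $c:Q\times[0,1]\to\mathcal U$ be continuous, and suppose that:*

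1. *$c(P,\lambda)e=DZ(P)e$ for all $P$ and $\lambda$;*
2. *$DZ(P)$ lies in the convex hull of the path $c(P,\cdot)$;*
3. *$c(P,\cdot)\equiv DZ(P)$ for $P$ near $\Gamma$.*

*Then $Z$ can be corrugated into $\mathcal U$.*

*Proof.* Let $\ell$ be a unit linear form with $\ell(e)=0$, and write $c=DZ+w\otimes\ell$. Choose $\eta>0$ so that the $4\eta$-neighborhood of the image of $c$ lies in $\mathcal U$.

By the second hypothesis and a partition of unity in $P$, there is a positive continuous probability density $m(P,\cdot)$ on $[0,1]$ with $|\int wm\,d\lambda|<\eta$. Reparametrize $w(P,\cdot)$ by the distribution function of $m$, and traverse it forward and then backward. This gives a continuous family of 1-periodic loops whose means have modulus below $\eta$.

Approximate this family within $\eta$ by a smooth one that still vanishes near $\Gamma$, and subtract the means. Call the result $\hat w(P,\varphi)$, and put $\Phi(P,\varphi)=\int_0^\varphi\hat w$, which is periodic in $\varphi$. The map

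$$Z+\omega^{-1}\Phi(P,\omega\ell(P))$$

has derivative $DZ+\hat w\otimes\ell+O(1/\omega)$. This lies in $\mathcal U$ for large $\omega$. ∎

Choose a smooth function $\beta$ on $[0,a^2]$ with

$$\beta'>0,\qquad\beta(0)>\underline b^2,\qquad\beta(1)=1,\qquad\beta(a^2)=b^2.$$

Define

$$g_s=\operatorname{diag}(s,\beta(s)),\qquad\mathcal B_s=\{F:F^{\mathsf T}F<g_s\}.$$

By compactness, $DZ^0\in\mathcal B_{s_1}$ for some $s_1\in(1,a^2)$. Fix $s_2\in(s_1,a^2)$, and fix constants with

$$\sqrt{s_2}<a_1<a,\qquad\underline b<b_0<\sqrt{\beta(0)},\qquad\sqrt{\beta(s_2)}<b_1<b.$$

Let $\sigma_0\in(0,1)$ be small enough for Part D. That requirement involves only the constants already chosen. Put $s_0=(\sigma_0/b_1)^2$ and $\Psi(F)=F^{\mathsf T}F-g_{|F_t|^2}$. Define the open sets

$$\begin{aligned}
\mathcal N&=\{|F_t|^2<s_2,\ |\Psi(F)|<\kappa\},\\
\mathcal M&=\{|F_t|<a_1,\ b_0<|F_x|<b_1,\ |F_t\cdot F_x|<\sigma_0\},\\
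\mathcal S&=\{|F_t|<\sigma_0/b_1,\ |F_x|<b_1\}.
\end{aligned}$$

Then $\mathcal B_{s_0}\subset\mathcal S$. The constant $\kappa>0$ is chosen last, and is small enough that $\mathcal N\subset\mathcal M$.

### B. Shrinking the Ball

**Lemma A.2.** *If $\kappa$ is small enough, then for every $s\in[s_0,s_1]$ there is $s'>s$ with the following property. Every map with derivative in $\mathcal B_{s'}\cup\mathcal N$ can be corrugated into $\mathcal B_s\cup\mathcal N$.*

*Proof.* Measure lengths and angles in the $(t,x)$-plane with $g_s$, and let $\|\cdot\|$ be the corresponding operator norm. Thus $\mathcal B_s=\{\|F\|<1\}$. Implied constants are independent of $\kappa$ and of $s\in[s_0,s_1]$.

The function $\Psi$ vanishes on the set $\mathcal O=\{F^{\mathsf T}F=g_s\}$ of isometries. Take $r$ to be a small fixed multiple of $\kappa$, so that

$$\operatorname{dist}(F,\mathcal O)\le3r\quad\Longrightarrow\quad F\in\mathcal N\ \text{ and }\ |\Psi(F)|\le\kappa/2.\tag{A-1}$$

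*(a) Paths.* Let $(e,e')$ be an orthonormal basis. When $Fe\neq0$, write

$$Fe=p\nu,\qquad Fe'=(q+im)\nu,\qquad p>0,\quad|\nu|=1.$$

Define the open set

$$\mathcal V_e=\{1-r<p<1,\ |q|<r,\ |m|<1-r\}.$$

Given $F\in\mathcal V_e$, keep $p$ and $\nu$ fixed and consider an I-shaped set in the $(q,m)$-plane. It consists of the *stem* $\{q=0,\ |m|\le1-r\}$ and the two *bars* $\{|q|\le r,\ m=\pm(1-r)\}$. The stem lies in $\mathcal B_s$, and the bars lie in $\mathcal N$ by (A-1). The convex hull of this set contains $F$.

Let $\pi(F)$ be the point of the stem nearest to $(0,2m)$. Define a path $\Pi_F$ on $[0,2]$ as follows. On $[0,1]$ it runs along the segment from $F$ to $\pi(F)$. On $[1,2]$ it runs up the stem and then makes a fixed tour of the whole I-shaped set. This path depends continuously on $F$, and $\Pi_F(\lambda)e=Fe$.

We claim that

$$F\in\mathcal N\cap\mathcal V_e\quad\Longrightarrow\quad[F,\pi(F)]\subset\mathcal N.\tag{A-2}$$

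Put $\tilde s=|F_t|^2$. Then $g_{\tilde s}(e,e)=p^2+O(\kappa)=g_s(e,e)+O(\kappa)$. Since $dg_s/ds$ is uniformly positive definite, $\tilde s=s+O(\kappa)$. Hence $F^{\mathsf T}F=g_s+O(\kappa)$, and so $|m|=1+O(\kappa)$.

Therefore $\pi(F)$ is an end of the stem, and $\|F-\pi(F)\|=O(\kappa)$. By (A-1) and the bound on the second derivatives of $\Psi$,

$$|\Psi((1-\lambda)F+\lambda\pi(F))|\le(1-\lambda)|\Psi(F)|+\tfrac12\lambda\kappa+C\lambda(1-\lambda)\kappa^2<\kappa$$

for small $\kappa$. The condition $|F_t|^2<s_2$ is convex, so (A-2) follows.

*(b) Covering the boundary of the ball.* Cover the unit circle by closed arcs $I_1,\dots,I_M$ of length $r/4$. Choose a unit vector $e_j\notin I_j$ within angle $r/2$ of every point of $I_j$. Define the compact set

$$\Sigma_j=\{F\notin\mathcal N:\ \|F\|=1,\ |Fd|=1\text{ for some }d\in I_j\}.$$

Let $F\in\Sigma_j$. By (A-1), its singular values are $1$ and some $\varsigma<1-3r$. Let $\vartheta\in(0,r/2]$ be the angle between $d$ and $e_j$. In the coordinates attached to $e_j$,

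$$p^2=\cos^2\vartheta+\varsigma^2\sin^2\vartheta,\qquad p|q|=(1-\varsigma^2)\sin\vartheta\cos\vartheta,\qquad p|m|=\varsigma.$$

These give $1-r<p<1$, $|q|<r$ and $|m|<1-r$. Hence $\Sigma_j\subset\mathcal V_{e_j}$.

Choose a continuous function $\chi_j$, with values in $[0,1]$ and compact support in $\mathcal V_{e_j}$, that equals $1$ near $\Sigma_j$. The compact set $\{F^{\mathsf T}F=g_1\}$ of orthogonal matrices lies in $\mathcal N$, so it misses $\Sigma_j$. We may therefore also require $\chi_j$ to vanish near it.

*(c) Successive corrugations.* For $j=0,\dots,M$, put

$$\mathcal E_j=\{\|F\|<1+\eta,\ \ |Fd|<1\text{ for all }d\in I_1\cup\dots\cup I_j\}.$$

These sets are open and convex, they contain $\mathcal B_s$, and $\mathcal E_M=\mathcal B_s$. As $\eta\downarrow0$, the compact sets

$$\{F\notin\mathcal N:\ \|F\|\le1+\eta,\ \max_{d\in I_j}|Fd|\ge1\}$$

decrease to $\Sigma_j$. So we can fix $\eta$ such that, for every $j$, $\chi_j=1$ on $\mathcal E_{j-1}\setminus(\mathcal E_j\cup\mathcal N)$.

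Suppose that $DZ\in\mathcal E_{j-1}\cup\mathcal N$ everywhere. At a point $P$, put $F=DZ(P)$ and $\chi=\chi_j(F)$. If $\chi=0$, let $c(P,\cdot)\equiv F$. Otherwise, let $c(P,\cdot)$ traverse $\Pi_F$, with direction $e_j$, over the interval

$$[\max(0,2\chi-1),\ \min(2,4\chi)].$$

This family is continuous, and it is constant in $\lambda$ near $\Gamma$. For $\chi\le\frac12$ the path starts at $F$. For $\chi\ge\frac12$ it contains the whole tour. In both cases its convex hull contains $F$.

The tour lies in $\mathcal B_s\cup\mathcal N$. The segment $[F,\pi(F)]$ is used only when $\chi<1$, and then $F\in\mathcal E_j\cup\mathcal N$. In that case the segment lies in $\mathcal E_j$ by convexity, or in $\mathcal N$ by (A-2).

By Lemma A.1, $Z$ can be corrugated into $\mathcal E_j\cup\mathcal N$. Apply this for $j=1,\dots,M$, and choose $s'>s$ with $\mathcal B_{s'}\subset\mathcal E_0$. ∎

Fix $\varepsilon>0$. Consider the set of $s\in[s_0,s_1]$ for which some map at uniform distance less than $\varepsilon$ from $Z^0$ has derivative in $\mathcal B_s\cup\mathcal N$. This set contains $s_1$, and by Lemma A.2 it contains its infimum.

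The derivative of a map has compact image, and $\mathcal B_s=\bigcup_{\tilde s<s}\mathcal B_{\tilde s}$. So the infimum cannot exceed $s_0$. We thus obtain a map $Z$, as close to $Z^0$ as we wish, with

$$DZ\in\mathcal B_{s_0}\cup\mathcal N\subset\mathcal S\cup\mathcal M.$$

### C. Restoring the Spacing in the Slow Regions

Where $Z_t$ is small, we can lengthen $Z_x$ by winding it around a circle. This needs a continuous choice of starting angle, which zeros of $Z_x$ may obstruct. We first connect these zeros to the free side $x=L$.

The zeros of $Z_x$ avoid a neighborhood of $\Gamma$. Subtract $x\chi w$ from $Z$, where $\chi$ is a smooth cutoff equal to $1$ near the zeros and to $0$ near $\Gamma$, and $w$ is a small regular value of $Z_x$. Now $Z_x$ has finitely many zeros. They occur at times $t_j\in(0,T)$ and lie in a region $x>2x_*>0$.

Choose a smooth increasing bijection $\tau$ of $[0,T]$ that is the identity near both ends and satisfies

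$$|\tau(t)-t|\le\eta,\qquad0\le\tau'\le1+\eta,\qquad\tau'=0\text{ at each }\tau^{-1}(t_j).$$

Fix a smooth cutoff $\chi_*(x)\in[0,1]$ that vanishes near $0$ and equals $1$ for $x\ge x_*$. Replace $Z$ by

$$Z\bigl(t+\chi_*(x)(\tau(t)-t),\,x\bigr).$$

The open set $\mathcal S\cup\mathcal M$ is preserved when $F_t$ is multiplied by a number in $[0,1]$. So for small $\eta$ the new derivative still lies in $\mathcal S\cup\mathcal M$, and no new zeros of $Z_x$ appear. All the zeros now lie on the segments $\{\tau^{-1}(t_j)\}\times(x_*,L]$, and $Z_t=0$ on the closures of these segments.

Let $O=\{P:|Z_t(P)|<\sigma_0/b_1\}$. This set is open in $Q$ and misses $\Gamma$. Thicken the segments to thin, relatively open rectangles $R_j$ whose closures lie in $O$. The set $Q\setminus\bigcup R_j$ is a closed, contractible comb on which $Z_x\ne0$. So $\arg Z_x$ has a continuous branch on it. Extend this branch to a continuous function $\vartheta:Q\to\mathbb R$.

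On the compact set $Q\setminus O$ we have $DZ\in\mathcal M$. Hence $\{|Z_x|\le b'\}\subset O$ for some $b'\in(b_0,1)$. Take a continuous $\chi:Q\to[0,1]$, with compact support in $O$, that equals $1$ on this set and on every $R_j$. Put

$$c(P,\lambda)=\bigl(Z_t,\ \max(|Z_x|,b')\,e^{i(\vartheta+2\pi\chi\lambda)}\bigr).$$

These paths lie in $\mathcal M$. Where $\chi<1$ the path starts at $DZ$, and where $\chi=0$ it is constant. Where $\chi=1$ it is a full circle whose convex hull contains $DZ$. By Lemma A.1 with $e=\partial_t$, the map $Z$ can be corrugated into $\mathcal M$.

### D. Exact Orthogonality

We may now assume $DZ\in\mathcal M$. Put $y_\pm=t\pm x$ and $Z_\pm=\frac12(Z_t\pm Z_x)$, so that $Z_\pm=\partial Z/\partial y_\pm$. Then

$$\sigma:=Z_t\cdot Z_x=|Z_+|^2-|Z_-|^2.$$

We have $|\sigma|<\sigma_0$, and $\sigma$ vanishes near $\Gamma$. For small $\sigma_0$, both $|Z_\pm|$ are bounded below.

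We use the classical corrugation that lengthens one derivative by a prescribed amount (see [10] and [15, Lemma 2.1]). Let

$$J(\vartheta)=\int_0^1e^{i\vartheta\cos2\pi\varphi}\,d\varphi=1-\vartheta^2/4+O(\vartheta^4).$$

Near $0$, the function $J^{-2}-1$ is the square of a smooth function with nonzero derivative. So for every small smooth $\alpha(P)$ there is a smooth $\vartheta(P)=O(|\alpha|)$ with $J(\vartheta)^{-2}=1+\alpha^2/|Z_\pm|^2$. The loop

$$w(P,\varphi)=Z_\pm\bigl(e^{i\vartheta\cos2\pi\varphi}/J(\vartheta)-1\bigr)$$

has mean zero and satisfies $|Z_\pm+w|^2=|Z_\pm|^2+\alpha^2$. Adding $\omega^{-1}\int_0^{\omega y_\pm}w(P,\varphi)\,d\varphi$ to $Z$ has the following effects:

- $\sigma$ becomes $\sigma\pm\alpha^2+O(1/\omega)$;
- $DZ$ changes by at most $C|\alpha|+O(1/\omega)$, where $C$ depends only on $a$, $b$ and $\underline b$;
- $Z$ is unchanged outside the support of $\alpha$.

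We apply this twice, with $|\alpha|=O(\sqrt{\sigma_0})$ each time. Choose $\sigma_0$ so small that the two operations keep $|Z_t|<a$ and $\underline b<|Z_x|<b$ with a fixed margin.

*First corrugation.* Fix smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ that vanish near $\Gamma$. Require $\chi_1=1$ on the support of $\sigma$, and $\chi_2=1$ near the support of $\chi_1$. Let $\eta>0$ be small. Use the $+$ sign, $\alpha=\sqrt{\sigma_0}\,\chi_1$ and a large $\omega$. The new $\sigma$ vanishes outside the support of $\chi_1$ and satisfies

$$-\eta|Z_x|^2<\sigma<3\sigma_0.$$

Now replace $Z$ by $Z(t,x+\eta\zeta)$, where $\zeta(t,x)=\int_0^t\chi_2(t',x)^2\,dt'$. This requires decreasing $L$ slightly, and we keep $L>1$. For small $\eta$, the inner product of the new partial derivatives is

$$(1+\eta\zeta_x)\,\chi_2^2\,(\sigma+\eta|Z_x|^2),$$

with $\sigma$ and $Z_x$ evaluated at the shifted point. The first and last factors are positive. So this expression equals $\alpha^2$ for a smooth $\alpha$ that vanishes near $\Gamma$.

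*Second corrugation.* Use the $-$ sign with this $\alpha$ and a new frequency $\omega$. For the resulting map, the ratio

$$\psi=\frac{Z_t\cdot Z_x}{|Z_x|^2}$$

has the form $\omega^{-1}S(P,\omega y_-,1/\omega)$, where $S$ is smooth and is periodic in its second argument. Since $(\partial_t+\partial_x)y_-=0$, both $\psi$ and $\psi_t+\psi_x$ are $O(1/\omega)$.

*Relabeling.* Solve $\xi_t=-\psi(t,\xi)$ with $\xi(0,x)=x$, and put $\hat Z(t,x)=Z(t,\xi(t,x))$. For large $\omega$ this is defined on some $[0,T]\times[0,L']$ with $L'>1$. Its derivatives

$$\hat Z_t=Z_t-\psi Z_x,\qquad\hat Z_x=\xi_xZ_x$$

are exactly orthogonal. Along the flow, $\frac d{dt}\ln\xi_x=-\psi_x$ and $\frac d{dt}\psi=\psi_t-\psi\psi_x$. Therefore

$$\frac d{dt}\ln\frac{\xi_x}{1+\psi}=-\frac{\psi_t+\psi_x}{1+\psi}=O(1/\omega).$$

Hence $\xi=x+O(1/\omega)$ and $\xi_x=1+O(1/\omega)$. For large $\omega$, the map $\hat Z$ satisfies (5) and is as close to $Z^0$ as required.

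Both relabelings of $x$ are the identity near $t=0$ and near $x=0$, and both are independent of $t$ near $t=T$. This gives the boundary behavior stated in Prop. 3.2. ∎
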